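# Composition of conformant hybrid systems in the limit of small timing errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A component is conformant to its model if its outputs follow those of the model up to an error $\tau$ in time and $\varepsilon$ in value, possibly out of order. We determine what a feedback interconnection of conformant components can do as $\tau\to0$. The models are hybrid inclusions with closed graphs, linear growth and compact port ranges. Resets, discontinuous outputs and algebraic loops are allowed.

On bounded hybrid horizons, the limits of the closed-loop state trajectories are exactly the solutions of one delay-free system in which each wire carries a set of values. Exactness uses a vanishing slack in $\varepsilon$ and vanishing state noise. The noise can be omitted for Lipschitz networks whose guards read the continuous state only through the wires. We obtain the limiting closed-loop conformance degree, and hence a necessary and sufficient condition for compositionality. For non-anticipating implementations of models with convex-valued flow maps and outputs that are continuous functions of the state, the condition involves only the jump map.

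## I. Introduction

In Model-Based Design, a closed loop is verified on nominal models of its components, and the models are later replaced by implementations. An implementation rounds, delays, repeats and reorders the values that its model would produce. The $(\tau,\varepsilon)$-conformance relation of [2] bounds these effects for one component in isolation.

Abbas and Fainekos [1] asked whether this relation survives feedback, and what the conformance degree of the new loop is. They proposed a sufficient small-gain condition, and noted that its hypotheses are hard to check.

The difficulty is that a small timing error is not a small disturbance. Near a jump, a stale value is far from the current one. In a loop with direct feedthrough, stale values can regenerate each other and stay in circulation indefinitely. Both effects persist as $\tau\to0$, and the theory of hybrid systems under vanishing state noise [12], [16] does not account for them.

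We identify what persists. Each wire carries a set of values, and the state may use any combination of them. The sets obey two rules. While time passes, each value must be regenerated by the values present. A new value must be derivable from those present just before. We call the result the *box system*. Under the standing assumption of Section II, we prove the following.

- On bounded hybrid horizons, its solutions are exactly the limits of conformant closed loops as the timing error, the slack in $\varepsilon$ and the state noise vanish (Theorem 1). This determines the limiting conformance degree of the state (Theorem 2).
- If the flow map is convex-valued and the feedthrough always settles to a single value, conformance composes if and only if stale values cannot cause a non-nominal jump (Theorem 3). No state noise is needed here. For linear loops with scalar ports and absolutely contractive feedthrough, the limiting error has a closed form (Proposition 2).
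- On unbounded horizons, uniform attractivity of the box system is equivalent to practical uniform attractivity of the conformant loops (Theorem 4).

These results concern implementations that do not run ahead of their models. Proposition 1 gives the counterparts of Theorems 1 and 2 without that restriction.

**Notation.** $N_\gamma(S)$ is the closed $\gamma$-neighborhood of $S$, and $\overline S$ is its closure. Products carry the maximum metric. In $U=U_1\times\dots\times U_m$, a *box* is a product $V=\prod V_i$ of nonempty compact sets, and an *open box* is a product of open sets. The *join* $V\vee W$ has factors $V_i\cup W_i$. Boxes are compared in the Hausdorff metric.

## II. Conformance of open hybrid networks

### A. Networks and executions

An *open hybrid network* has a state $x\in\mathbb R^n$ and $m$ ports, with values in compact metric spaces $U_1,\dots,U_m$. Its input $u\in U$ and output $z\in U$ obey
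$$
\dot x\in F(x,u)\ \text{ on } C,\qquad x^+\in G(x,u)\ \text{ on } D,\qquad z_i\in h_i(x,u).
$$
We put $F=\emptyset$ off $C$ and $G=\emptyset$ off $D$. We write $F(x,V)=\bigcup_{u\in V}F(x,u)$, and likewise for $G$ and $h_i$.

Components placed side by side, with their jumps interleaved, form such a network. The nominal loop is closed by setting $u=z$. Wires that are exempt from errors are absorbed in the data.

**Standing assumption.** The maps $F,G,h_i$ have closed graphs. Each $h_i$ has nonempty values on $\mathbb R^n\times U$. The elements of $F(x,u)$ and $G(x,u)$ have norm at most $c(1+|x|)$ for a constant $c$.

**Definition 1 (Execution).** For $\delta\ge0$, a *$\delta$-execution* is a finite nonempty sequence of steps. It starts at time $0$, and each step starts at the time and state where the previous one ended.

- A *flow step* on $[a,b]$, $a\le b$, has an absolutely continuous $x$ and measurable $\hat x,u,z$. They satisfy $|\hat x-x|\le\delta$ and $z_i\in h_i(\hat x,u)$ everywhere, and $\dot x\in F(\hat x,u)$ almost everywhere.
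- A *jump step* takes no time. It has one such triple $(\hat x,u,z)$ and moves the state to a point of $G(\hat x,u)$.

A flow step with $a=b$ is *idle*. Like the empty transitions of [1], it changes neither time nor state, but it reads an input and emits an output. It represents a pulse too short to move the state. The parameter $\delta$ is the state noise of [13], [16].

*Phase $j$* consists of the steps preceded by exactly $j$ jump steps. The state traces a hybrid arc $x(t,j)$ on a domain $\bigcup_j[t_j,t_{j+1}]\times\{j\}$.

### B. Feedback interconnection of conformant components

Fix a value tolerance $\varepsilon\ge0$. An *initial pair* $(x_0,W)$ consists of a state and a box of values initially on the wires.

**Definition 2 (Run).** Let $\tau,\eta>0$. A *$(\tau,\eta,\delta)$-run* from $(x_0,W)$ is a $\delta$-execution from $x_0$ such that, for every port $i$:

(i) A value of $u_i$ at time $t$ is within $\varepsilon+\eta$ of a value of $z_i$ emitted in an earlier step at a time $\ge t-\tau$, or else $t\le\tau$ and it lies in $N_\eta(W_i)$.

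(ii) A value of $z_i$ emitted at a time $t$ more than $\tau$ before the end is within $\varepsilon+\eta$ of a value of $u_i$ at a time in $[t,t+\tau]$.

This is $(\tau,\varepsilon+\eta)$-closeness of $u_i$ and $z_i$, without anticipation. Suppose each component is replaced by one whose output follows the nominal output in this sense. Driving the nominal models with the signals of the new loop then produces a run. Conversely, each run with $\delta=0$ is a behavior of the most permissive replacements, namely the models followed by nondeterministic channels that obey (i) and (ii).

The *buffer* $Q(t,j)$ of a run is the box of values available at $(t,j)$. Its $i$-th factor is the closure of the set of points within $\varepsilon+\eta$ of an output $z_i$ emitted in a phase $\le j$ during $[t-\tau,t]$, together with $N_\eta(W_i)$ if $t\le\tau$. Every input of phase $j$ at time $t$ lies in $Q(t,j)$.

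### C. Problem formulation

For two arcs with equally many jumps, let $d(x,x')$ be the maximum over $j$ of the Hausdorff distance between the graphs of $x(\cdot,j)$ and $x'(\cdot,j)$. Otherwise let $d=\infty$. Thus $d\le r$ means $(r,r)$-closeness.

Fix an initial pair and a horizon $(T,J)$, which bounds the duration and the number of jumps. Let $\mathcal N$ be the set of *nominal arcs*, the state arcs of $0$-executions from $x_0$ with $u=z$. The closed-loop conformance degree, measured on the state, is
$$
\Gamma(\tau,\eta,\delta)=\sup\{d(x,\mathcal N): x \text{ is the arc of a }(\tau,\eta,\delta)\text{-run within the horizon}\}.
$$
We seek its limit as $\tau,\eta,\delta\to0$, and the conditions under which that limit is zero.

## III. From conformant runs to box solutions

### A. The box system

The values that a box $V$ can produce in one pass form the box
$$
H(x,V)=\prod_i N_\varepsilon\big(h_i(x,V)\big).
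$$
Equivalently, $v\in H_i(x,V)$ if and only if $(u,v)\in\Phi_i(x)$ for some $u\in V$, where
$$
\Phi_i(x)=\{(u,v)\in U\times U_i:\operatorname{dist}(v,h_i(x,u))\le\varepsilon\}.
$$
The map $\Phi_i$ has a closed graph and takes values in a compact space, so it is upper semicontinuous.

An open box $O$ is a *trap at $x$* if $H(x,\overline O)\subset O$. The whole space $U$ is a trap. Let $R(x,W)$ be the intersection of the closures of all traps at $x$ that contain $W$. It is a box containing $W$, and it is monotone in $W$.

If $O\supset W$ is a trap, then so is every open box between $W\vee H(x,\overline O)$ and $O$. Therefore
$$
R(x,W)\subset W\vee H(x,\overline O)\subset O. \tag{1}
$$

**Definition 3 (Box solution).** A *box solution* from $(x_0,W)$ consists of a hybrid arc $x$ with compact domain and $x(0,0)=x_0$, and boxes $V(t,j)$. Each $V_i(\cdot,j)$ has a closed graph, and:

- **(B1)** $\dot x\in\operatorname{co}F(x,V)$ for almost every $t$ in each phase.
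- **(B2)** $x(t_{j+1},j+1)\in G\big(x(t_{j+1},j),V(t_{j+1},j)\big)$ at each jump.
- **(B3)** $V\subset H(x,V)$ at every $(t,j)$ with $t>t_j$.
- **(B4)** $V\subset R(x,V^-)$ at every $(t,j)$.

Here $V^-(0,0)=W$, and $V^-(t_j,j)=V(t_j,j-1)$ for $j\ge1$. For $t>t_j$, the factor $V_i^-(t,j)$ is the set of cluster points of $V_i(s,j)$ as $s\uparrow t$.

Two special cases are familiar. For a sensor followed by a discontinuous static controller, with $\varepsilon=0$, (B1) is the Krasovskii regularization. For finite port ranges, $R$ is reached by at most $\sum_i|U_i|$ iterations of $V\mapsto V\vee H(x,V)$. With Boolean ports, (B4) and (B3) correspond to the two passes of ternary simulation [11].

We need two properties of traps.

**Lemma 1.** Let $x$ be continuous on $[a,b]$. Let $V$ have a closed graph on $[a,b]$ and satisfy (B3) and (B4) on $(a,b]$. If $O\supset V(a)$ is a trap at every $x(t)$, then $V(t)\subset O$ on $[a,b]$.

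*Proof.* The times with $V(t)\subset O$ form a relatively open set. Suppose $t>a$ is the first time outside it. For $a<s<t$, (B3) gives $V(s)\subset H(x(s),\overline O)$. Since each $\Phi_i$ has a closed graph, $V^-(t)\subset H(x(t),\overline O)\subset O$. Now (B4) and (1) give $V(t)\subset O$, a contradiction. ∎

**Lemma 2.** For every $x$ and $\gamma>0$ there is a neighborhood $\Omega(x,\gamma)$ of $x$ with the following property. Given any box $S^0$, put
$$
S^{\ell+1}=S^\ell\vee H\big(x,N_\gamma(S^\ell)\big). \tag{2}
$$
There are an index $\ell$ and an open box $O\supset S^0$, with $\overline O\subset N_\gamma(S^\ell)$, such that $O$ is a trap at every point of $\Omega(x,\gamma)$. In particular, $R(x,S^0)\subset S^{\ell+1}$.

*Proof.* Choose $\Omega$ so that $\Phi_i(x')\subset N_{\gamma/4}(\Phi_i(x))$ for all $x'\in\Omega$ and all $i$. The boxes $S^\ell$ increase in a compact space, so $S^{\ell+1}\subset N_{\gamma/3}(S^\ell)$ for some $\ell$. Let $O$ be the open $\gamma/3$-neighborhood of $S^{\ell+1}$. Then $\overline O\subset N_{2\gamma/3}(S^\ell)$.

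Take $x'\in\Omega$ and $(u,v)\in\Phi_i(x')$ with $u\in\overline O$. Some $(u',v')\in\Phi_i(x)$ is within $\gamma/4$ of $(u,v)$. Then $u'\in N_\gamma(S^\ell)$, so $v'\in S_i^{\ell+1}$ and $v\in O_i$. The last assertion follows from (1). ∎

### B. The limit theorem

Call the network *port-guarded* if its state splits as $x=(q,y)$ in such a way that:

- $F=(0,f)$ on $C$ and $G=(g_1,g_2)$ on $D$ are single-valued;
- $C$, $D$ and $g_1$ do not depend on $y$;
- $f$, $g_2$ and the $h_i$ are Lipschitz in $y$, uniformly in $(q,u)$, with the Hausdorff distance used for $h_i$.

In such a network, switching decisions see the continuous state only through the ports.

**Theorem 1.**

(a) Consider $(\tau_k,\eta_k,\delta_k)$-runs within a common horizon, with $\tau_k,\eta_k,\delta_k\to0$ and initial pairs $(x_0^k,W^k)\to(x_0,W)$. Along a subsequence, their arcs converge in $d$ to the arc of a box solution $(x,V)$ from $(x_0,W)$. Moreover, for hybrid times $(s_k,j)$ of these runs,
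$$
s_k\to t\ \Longrightarrow\ Q^k(s_k,j)\text{ eventually lies in any given neighborhood of }V(t,j). \tag{3}
$$
Condition (ii) is not needed for this part.

(b) Let $(x,V)$ be a box solution from $(x_0,W)$, and let $\tau,\eta,\delta>0$. There is a $(\tau,\eta,\delta)$-run from $(x_0,W)$ with the same hybrid time domain, whose state is within $\delta$ of $x$ and whose buffer contains $V$ throughout. If the network is port-guarded, it can be taken to be a $(\tau,\eta,0)$-run. In any network, a box solution of duration zero has exactly the arc of a $(\tau,\eta,0)$-run.

No relation among $\tau$, $\eta$ and $\delta$ is assumed. The noise in (b) has a limited role. A convexified flow can in general be followed only approximately, and a guard on the state could detect the difference. Port-guarded networks have no such guards.

*Proof of (a).* Linear growth makes the arcs uniformly bounded and uniformly Lipschitz. Pass to a subsequence along which the number of jumps is constant, the endpoints $t_j^k$ converge to $t_j$, and each $x^k(\cdot,j)$, extended by constants, converges uniformly. This defines $x$, and $d(x^k,x)\to0$.

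Let $V_i(t,j)$ be the set of all subsequential limits of points $v_k\in Q_i^k(s_k,j)$ with $s_k\to t$. These sets are nonempty, and $V_i(\cdot,j)$ has a closed graph. Compactness gives (3). In particular, inputs of phase $j$ at times tending to $t$ accumulate only in $V(t,j)$. Since $G$ has a closed graph, (B2) follows.

*Condition (B1).* Let $t_j<t<t_{j+1}$ and $\sigma>0$. For all large $k$ and all $s$ in a fixed neighborhood of $t$,
$$
F(\hat x^k(s),u^k(s))\subset N_\sigma\big(F(x(t,j),V(t,j))\big).
$$
Otherwise a convergent subsequence would contradict the closedness of the graph of $F$. Integrating and letting $k\to\infty$, we find that the small difference quotients of $x$ at $t$ lie within $\sigma$ of $\operatorname{co}F(x(t,j),V(t,j))$. Hence (B1) holds wherever $x$ is differentiable.

*Condition (B3).* Let $t>t_j$ and $v\in V_i(t,j)$. Along a subsequence, $v$ is a limit of points within $\varepsilon+\eta_k$ of outputs $z_i^k\in h_i(\hat x^k,u^k)$, emitted in phases $\le j$ at times tending to $t$. Since $t>t_j$, they eventually belong to phase $j$. Thus $\hat x^k\to x(t,j)$, and we may assume $u^k\to u\in V(t,j)$. It follows that $(u,v)\in\Phi_i(x(t,j))$.

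*Condition (B4).* Let $O\supset V^-(t,j)$ be a trap at $x(t,j)$. Choose a box $P\subset O$ whose interior contains $V^-(t,j)\vee H(x(t,j),\overline O)$. By compactness there is $\sigma>0$ such that, for large $k$:

$(\ast)$ In phase $j$, at times within $\sigma$ of $t$, an input in $P$ produces only outputs $z$ with $N_{\varepsilon+\eta_k}(z)\subset P$.

If $t>t_j$, cut each run at a fixed time $s\in(\max\{t_j,t-\sigma\},t)$ with $V(s,j)\subset\operatorname{int}P$. Such a time exists by the definition of $V^-$. If $t=t_j$, cut each run at the start of phase $j$.

Consider the values that (i) permits after the cut on account of earlier outputs or of the initial box. According to the case, they lie in $Q^k(s,j)$, in $Q^k(t_j^k,j-1)$, or in $N_{\eta_k}(W^k)$. By (3) and the convergence of $W^k$, they lie in $P$ for large $k$.

Every other input value is justified by an output emitted after the cut, in a strictly earlier step. By induction on the steps, $(\ast)$ places in $P$ every input of phase $j$ between the cut and time $t+\sigma$. The buffers over that period then lie in $P$ as well. Hence $V(t,j)\subset P\subset O$, which proves (B4). ∎

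*Proof of (b).* Put $\gamma=\eta/2$. We build the run from left to right.

Call a box $S$ *stocked* at time $t$ if, for every $i$ and $v\in S_i$, either $v$ is within $\varepsilon+\gamma$ of an output $z_i$ already emitted at time $t$, or $t=0$ and $v\in W_i$. From then until time $t+\tau$, every input in $N_\gamma(S)$ satisfies (i).

During that period we can *probe $S$ at* any $\hat x$ within $\delta$ of the current state. For each $i$, choose a finite $\gamma$-net in $h_i(\hat x,N_\gamma(S))$, and emit each of its points in an idle step with a suitable input from $N_\gamma(S)$. Afterwards $H(\hat x,N_\gamma(S))$ is stocked. Its precision is again $\varepsilon+\gamma$, so errors do not accumulate over successive probes.

A join of boxes stocked at the same time is stocked. Starting from a stocked box, repeated probes therefore stock any iterate (2) without advancing time. We call this *saturating at $\hat x$*.

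Assume inductively that phase $j$ starts in the state $x(t_j,j)$ with $V^-(t_j,j)$ stocked. This holds for $j=0$. We omit the index $j$ from $x$ and $V$.

*Entry.* Saturate at $x(t_j)$. By Lemma 2 and (B4), this stocks $V(t_j)$.

*Flow.* Suppose $t_j<t_{j+1}$. Replace each $V_i(t_j)$ by its subset of cluster points of $V_i(t)$ as $t\downarrow t_j$. The graph remains closed. By closedness of the $\Phi_i$, we now have $V\subset H(x,V)$ on all of $[t_j,t_{j+1}]$.

We use Aumann's theorem [4]: a bounded measurable map with nonempty compact values in $\mathbb R^n$ has the same set of integrals of selections as its pointwise convex hull. Apply it to $t\mapsto F(x(t),V(t))$ on each interval of a fine subdivision. By (B1), we obtain an absolutely continuous $x^*$ with
$$
\dot x^*(t)\in F(x(t),V(t))\ \text{ a.e.},\qquad |x^*-x|\le\delta/2,
$$
and with $x^*=x$ at the subdivision points. Measurable selection gives $u(t)\in V(t)$ and $z_i(t)\in h_i(x(t),u(t))$ such that $\dot x^*\in F(x,u)$ a.e. These will be the flow signals, with $\hat x=x$. It remains to insert idle steps so that $u$ satisfies (i).

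For each $s\in[t_j,t_{j+1}]$, choose a relatively open interval $I_s\ni s$ on which
$$
V(t)\subset N_\gamma(V(s)),\qquad |x(t)-x(s)|\le\delta/2,\qquad x(t)\in\Omega(x(s),\gamma).
$$
By Cousin's lemma, $[t_j,t_{j+1}]$ can be cut into finitely many cells $[a,b]$, each with a point $s\in[a,b]\subset I_s$. Suppose that $V(a)$ is stocked when such a cell begins.

First saturate $V(a)$ at $x(s)$. The open box $O$ of Lemma 2 is a trap throughout the cell, so $V(s)\subset O$ by Lemma 1. Hence
$$
V(s)\subset H(x(s),V(s))\subset H\big(x(s),N_\gamma(S^\ell)\big)\subset S^{\ell+1},
$$
and $V(s)$ is stocked.

Next cross the cell in flow steps of length at most $\tau$. After each step, probe $V(s)$ at $x(s)$, which stocks $V(s)$ again. All inputs $u(t)\in V(t)\subset N_\gamma(V(s))$ therefore satisfy (i).

Finally, at time $b$, probe $V(s)$ at $x(b)$. This stocks
$$
H\big(x(b),N_\gamma(V(s))\big)\supset H(x(b),V(b))\supset V(b),
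$$
as the next cell requires.

*Jump.* The state is now $x(t_{j+1})$, and $V(t_{j+1})$ is stocked. If the box solution jumps, take the jump supplied by (B2). No time passes, so the induction hypothesis holds for phase $j+1$. The construction also shows that $Q\supset V$.

*Condition (ii).* At each positive multiple of $\tau/2$ within the run, insert one batch of idle steps, splitting a flow step if necessary. Choose their inputs as a finite $\eta$-net among the outputs emitted since the previous batch began, or since the start of the run. These inputs satisfy (i), the state is unchanged, and (ii) now holds.

*Removing the noise.* If the duration is zero, only the entry and jump constructions occur, and they use the exact state.

In a port-guarded network, carry out the construction with $\eta/2$ and a smaller noise level $\delta'$. Throughout, $\hat x$ has the same $q$ as the state. Now apply the same inputs and steps to the noiseless network. This is possible because $C$, $D$ and $g_1$ do not depend on $y$. By Gronwall's inequality, the state changes by at most $c'\delta'$, and the outputs can be chosen to change by at most $c'\delta'$. Here $c'$ depends only on the horizon and the Lipschitz constants. For small $\delta'$, the result is the required $(\tau,\eta,0)$-run. ∎

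### C. Implementations that anticipate

Symmetric closeness also lets an implementation be early. To allow this, change (i) so that the matching output may belong to any step, at any time within $\tau$ of $t$.

**Proposition 1.** With this change, the assertions of Theorem 1 about arcs hold for the following modified box solutions. The box $V(t)$ does not depend on $j$, has a closed graph in $t$, and satisfies (B1), (B2) and
$$
V(t)\subset\bigvee_{j:\,(t,j)\in\operatorname{dom}x}H\big(x(t,j),V(t)\big), \tag{4}
$$
with $W$ joined to the right side when $t=0$.

*Proof.* For (a), let $V_i(t)$ consist of the subsequential limits of input values $u_i^k$ at times tending to $t$, in any phase. Conditions (B1) and (B2) follow as before. Along a subsequence, the justifications of such values come either from the initial box, which forces $t=0$, or from one fixed phase $j$. In the second case $(t,j)\in\operatorname{dom}x$, and the argument for (B3) gives (4).

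For (b), at time $0$ and at each jump time $t$, probe $V(t)$ at every state $x(t,j)$ visited at that instant. By (4), these probes together stock $V(t)$. This justifies their own inputs and the inputs of the jumps.

On each flow interval, replace both endpoint boxes by their one-sided cluster boxes, so that $V\subset H(x,V)$ throughout. Proceed as before, but begin each cell with a probe of $V(s)$ at $x(s)$, which justifies its own inputs. The arguments for (ii) and for removing the noise are unchanged. ∎

## IV. Compositionality

### A. The closed-loop conformance degree

Let $\Gamma^*$ be the supremum of $d(x,\mathcal N)$ over the box solutions from $(x_0,W)$ within the horizon.

**Theorem 2.** For all $\tau,\eta,\delta>0$ we have $\Gamma(\tau,\eta,\delta)\ge\Gamma^*$, and
$$
\lim_{\tau,\eta,\delta\downarrow0}\Gamma(\tau,\eta,\delta)=\Gamma^*.
$$
Thus the degree tends to zero if and only if the arc of every such box solution is a limit of nominal arcs. For port-guarded networks, the same statements hold with $\delta=0$. For every network, $\limsup_{\tau,\eta\downarrow0}\Gamma(\tau,\eta,0)\le\Gamma^*$.

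*Proof.* A run with a smaller noise level is also a run with a larger one. By Theorem 1(b), every box arc is therefore a limit of arcs of $(\tau,\eta,\delta)$-runs. This gives the lower bound.

For the upper bound, choose runs with vanishing parameters whose distances to $\mathcal N$ tend to the upper limit. Apply Theorem 1(a) and the triangle inequality for $d$. ∎

The same proof applies in the setting of Proposition 1. The rest of this section uses Definition 2 as stated.

### B. A criterion on the jump map alone

Let $\varepsilon=0$. Following the terminology of circuit theory [17], call the feedthrough *constructive* if, for each $x$, the decreasing iterates $U,\ H(x,U),\ H(x,H(x,U)),\dots$ intersect in a single point $\bar u(x)$. This holds when $h$ is single-valued and is independent of $u$, acyclic in $u$, or a contraction in $u$.

By monotonicity, every box with $V\subset H(x,V)$ then equals $\{\bar u(x)\}$. By compactness, $\bar u(x)\in h(x,\bar u(x))$. So $\bar u(x)$ is the unique solution of the algebraic loop, and $\bar u$ is continuous because its graph is closed.

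A *cascade* is a finite sequence $x_0,\dots,x_p$ such that
$$
x_{l+1}\in G(x_l,W_l),\qquad W_l=R(x_l,W_{l-1}),\qquad W_{-1}=\{\bar u(x_0)\}.
$$
The network is *race-free* if every cascade satisfies $x_{l+1}\in G(x_l,\bar u(x_l))$ for all $l<p$.

**Theorem 3.** Let $\varepsilon=0$, let $F$ have convex values, and let the feedthrough be constructive. The following are equivalent.

1. For every $x_0$, with $W=\{\bar u(x_0)\}$, and every horizon, $\Gamma(\tau,\eta,0)\to0$ as $\tau,\eta\downarrow0$.
2. The network is race-free.

*Proof.* Assume 2 and take a box solution. By (B3), $V=\{\bar u(x)\}$ whenever $t>t_j$. By (B1) and convexity, its flows are nominal.

Each maximal group of jumps at one instant begins at $(0,0)$ or at the end of a flow. In both cases $V\subset R(x,\{\bar u(x)\})$ there. By (B2), (B4) and monotonicity of $R$, the group is a cascade, so its jumps are nominal. Hence $\Gamma^*=0$, and Theorem 2 gives 1.

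Conversely, a cascade with $V(0,l)=W_l$ is a box solution of duration zero. By Theorem 1(b), it is the arc of a $(\tau,\eta,0)$-run for all $\tau,\eta>0$. The nominal jump relation $\{(x,x'):x'\in G(x,\bar u(x))\}$ is closed. A cascade with a jump outside this relation is therefore at positive distance from $\mathcal N$, and 1 fails. ∎

In the hybrid systems of [1], the output is a function of the state. Then $R(x,W)=W\vee\{h(x)\}$, and
$$
W_l=\prod_i\{h_i(x_0),\dots,h_i(x_l)\}.
$$
For this class, race-freedom says that no mixture of outputs seen at the current instant enables a non-nominal jump. Neither the flow map nor any gain enters the test.

*Example.* Let $\dot y=1$, and let one port report $y$, clipped to $[-2,2]$. A flag $a$ arms a reset. If $a=1$ and $u\ge1$, then $(y,a)^+=(y-1,0)$. If $a=0$ and $u\le\frac12$, then $(y,a)^+=(y,1)$. The system flows when the opposite weak inequalities hold.

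From $(0,1)$, the nominal trajectory is a sawtooth in $[0,1]$. However, the readings $1,0,1$ produce the cascade
$$
(1,1)\to(0,0)\to(0,1)\to(-1,0),
$$
whose last jump is not nominal. A sensor that replays one old value thus causes an error that does not shrink with $\tau$ and $\eta$.

### C. Linear loops

Consider scalar ports and the network $\dot x=Ax+Bu$, $z=Ex+\Lambda u$, without jumps. Assume that the entrywise absolute value $|\Lambda|$ has spectral radius less than one. Put
$$
\kappa=(I-|\Lambda|)^{-1}\mathbf 1,\qquad A_c=A+B(I-\Lambda)^{-1}E.
$$
Clip port $i$ to $[-M\kappa_i,M\kappa_i]$. Let $b_i$ be the columns of $B$, and let $\bar x(t)=e^{A_ct}x_0$ be the nominal trajectory.

**Proposition 2.** Fix $x_0$, $T$, $\varepsilon$ and $w\in\mathbb R^n$, and let $M$ be large enough. As $\tau,\eta\downarrow0$, the supremum of $w^\top(x(T)-\bar x(T))$ over $(\tau,\eta,0)$-runs of duration $T$ converges to
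$$
\varepsilon\sum_i\kappa_i\int_0^T\big|w^\top e^{A_cs}b_i\big|\,ds. \tag{5}
$$

*Proof.* Since $\kappa=\mathbf 1+|\Lambda|\kappa$, clipping does not affect $H$ while $|Ex|_\infty+\varepsilon\le M$. In that region, $H$ acts on a product of intervals with center $v$ and radii $r$ by
$$
v\mapsto Ex+\Lambda v,\qquad r\mapsto|\Lambda|r+\varepsilon\mathbf 1.
$$
All such iterates converge to $V^*(x)=(I-\Lambda)^{-1}Ex+\varepsilon K$, where $K=\prod_i[-\kappa_i,\kappa_i]$.

Iterating from $U$ shows that (B3) implies $V\subset V^*(x)$. Iterating from a point of a box $S$ shows that $V^*(x)\subset R(x,S)$. So $V^*$ itself satisfies (B3) and (B4), and the box arcs in this region are exactly the solutions of
$$
\dot x\in A_cx+\varepsilon BK.
$$
For large $M$, these solutions stay in the interior of the region up to time $T$. Maximizing over them gives (5). The network is port-guarded, so Theorem 1 completes the proof. ∎

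For example, take $\dot x=-x+u_1$, $E=0$, and the matrix $\Lambda=a\begin{pmatrix}1&1\\-1&1\end{pmatrix}$ used in [9], with $0\le a<\frac12$. Value errors alone move $x(T)$ by at most $2\varepsilon(1-e^{-T})$. With vanishing timing errors, (5) gives
$$
\frac{\varepsilon(1-e^{-T})}{1-2a},
$$
which is larger by an unbounded factor as $a\uparrow\frac12$.

For $\frac12<a<1/\sqrt2$, clip both ports to $[-1,1]$. The nominal algebraic loop is still a Euclidean contraction, with solution $0$. But $H$ expands small centered squares, so the only trap containing $0$ is $U$. The box arcs are then the solutions of $\dot x\in-x+[-1,1]$, even for $\varepsilon=0$.

### D. Unbounded horizons

For a set $\mathcal A$ of pairs (state, box), let $\mathcal A^r$ consist of the pairs $(x,V)$ with $|x-a|\le r$ and $V\subset N_r(S)$ for some $(a,S)\in\mathcal A$.

**Theorem 4.** Let $\mathcal K$ be a compact set of pairs that contains $\mathcal A^{r_0}$ for some $r_0>0$. The following are equivalent.

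1. For each $r>0$ there is $L$ such that every box solution from $\mathcal K$ has $(x,V)\in\mathcal A^r$ whenever $t+j\ge L$.
2. For each $r>0$ there are $L$ and $\eta>0$ such that every $(\eta,\eta,\eta)$-run from $\mathcal K$, of any length, has $(x,Q)\in\mathcal A^r$ whenever $t+j\ge L$.

*Proof.* Given 2, apply it with $r/2$, and use Theorem 1(b) with $\delta\le\min\{\eta,r/2\}$. This gives 1.

Assume 1. Let $r\le r_0$, and take $L\ge1$ corresponding to $r/2$. We work with executions that satisfy only (i), since these can be truncated and restarted.

For small $\eta$, every such execution from $\mathcal K$ has $(x,Q)\in\mathcal A^r$ when $L\le t+j\le2L+1$. Otherwise, take counterexamples with $\eta\to0$ and truncate them to a common horizon that includes the offending times. Theorem 1(a), including (3), gives a limiting box solution from $\mathcal K$. It lies in $\mathcal A^{r/2}$ at the limit of those times, so the counterexamples eventually lie in $\mathcal A^r$, a contradiction.

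Cut a longer execution at a point with $L\le t+j\le L+1$. Its tail satisfies (i) from the initial pair $(x(t,j),Q(t,j))\in\mathcal A^r\subset\mathcal K$. The buffers of the tail contain those of the original execution. Repeating the preceding estimate proves 2. ∎

## V. Related works

The problem comes from [1], and the conformance relation from [2]. The Skorokhod conformance of [10] differs by preserving order. Lützow et al. [15] prove that reachset conformance is closed under interconnection, but that notion is a set inclusion without a timing tolerance.

Two lines of work are closest to Theorem 1. The first identifies the limits of systems under vanishing *state* noise with Krasovskii solutions, as done by Hájek [13] and, for hybrid systems, by Sanfelice, Goebel and Teel [16]. Our compactness argument and the restart argument of Theorem 4 follow [12]. Robustness of hybrid systems to delays is studied in [3], [14], and vanishing clock errors in timed automata in [18].

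The second line is ternary simulation. Eichelberger [11] introduced its two passes. Brzozowski and Seger [6] and Mendler, Shiple and Berry [17] proved exactness results for Boolean circuits under their respective delay models. Conditions (B3) and (B4) extend these ideas to compact value spaces, coupled to a state that flows and jumps. To our knowledge, an exact limit theorem for timing errors in this setting has not been given before.

Product sets as invariants of asynchronous computation go back to Bertsekas [5], and the condition on $|\Lambda|$ to Chazan and Miranker [7]. Lemma 2 adapts Conley's duality between chains and trapping regions [8]. Coron and Nguyen [9] showed that small time-dependent delays can defeat cancellations that survive all constant delays, which is the effect seen in Section IV-C.

## VI. Conclusions

For hybrid networks that satisfy our standing assumption, the box system describes exactly what conformant replacement can do to a feedback loop on bounded hybrid horizons, once the timing error, the slack and the state noise vanish. It exposes two effects of timing: stale values can trigger jumps, and feedthrough loops can sustain sets of values that alter the flow.

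The lower bound in Theorem 2 holds for every $\tau>0$. The matching upper bound is asymptotic, and we have not proved a rate of convergence. Our construction also repeats and reorders values, so for order-preserving implementations it gives only an outer bound on the limiting behavior.

## References

[1] H. Abbas and G. Fainekos. Towards composition of conformant systems. arXiv:1511.05273, 2015.

[2] H. Abbas, B. Hoxha, G. Fainekos, J. V. Deshmukh, J. Kapinski and K. Ueda. Conformance testing as falsification for cyber-physical systems. arXiv:1401.5200, 2014.

[3] B. Altın and R. G. Sanfelice. Hybrid systems with delayed jumps: asymptotic stability via robustness and Lyapunov conditions. *IEEE Trans. Automat. Control* 65, 2020.

[4] R. J. Aumann. Integrals of set-valued functions. *J. Math. Anal. Appl.* 12, 1965.

[5] D. P. Bertsekas. Distributed asynchronous computation of fixed points. *Math. Programming* 27, 1983.

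[6] J. A. Brzozowski and C.-J. Seger. A characterization of ternary simulation of gate networks. *IEEE Trans. Computers* 36, 1987.

[7] D. Chazan and W. Miranker. Chaotic relaxation. *Linear Algebra Appl.* 2, 1969.

[8] C. Conley. *Isolated Invariant Sets and the Morse Index.* AMS, 1978.

[9] J.-M. Coron and H.-M. Nguyen. Dissipative boundary conditions for nonlinear 1-D hyperbolic systems: sharp conditions through an approach via time-delay systems. arXiv:1403.1747, 2014.

[10] J. V. Deshmukh, R. Majumdar and V. S. Prabhu. Quantifying conformance using the Skorokhod metric. arXiv:1505.05832, 2015.

[11] E. B. Eichelberger. Hazard detection in combinational and sequential switching circuits. *IBM J. Res. Develop.* 9, 1965.

[12] R. Goebel and A. R. Teel. Solutions to hybrid inclusions via set and graphical convergence with stability theory applications. *Automatica* 42, 2006.

[13] O. Hájek. Discontinuous differential equations, I. *J. Differential Equations* 32, 1979.

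[14] J. Liu and A. R. Teel. Hybrid systems with memory: existence and well-posedness of generalized solutions. *SIAM J. Control Optim.* 56, 2018.

[15] L. Lützow, F. P. Urbano, T. Düser and M. Althoff. Compositional reachset-conformant modeling for managing uncertainty in the development of cyber-physical systems. arXiv:2611.32913, 2026.

[16] R. G. Sanfelice, R. Goebel and A. R. Teel. Generalized solutions to hybrid dynamical systems. *ESAIM Control Optim. Calc. Var.* 14, 2008.

[17] M. Mendler, T. R. Shiple and G. Berry. Constructive Boolean circuits and the exactness of timed ternary simulation. *Formal Methods in System Design* 40, 2012.

[18] A. Puri. Dynamical properties of timed automata. *Discrete Event Dynamic Systems* 10, 2000.
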